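\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
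\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Subexponential Complexity of Fourier Methods for\\ High-Dimensional Mean--CVaR Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many values of the characteristic function (CF) of the log-returns are needed to solve a mean--CVaR problem with $d$ assets to accuracy $\eps$. The models have a nondegenerate Gaussian component and arbitrarily coupled jumps. Let $s=1/\eps$ if $d\eps^2\ge1$, and $s=\sqrt{d\log(e/(d\eps^2))}$ otherwise. For $\eps\ge e^{-d}$, a deterministic scheme computes the multi-period value and an $\eps$-optimal policy with $d\exp(O(s\log^{5/2}s))$ CF values and operations. Conversely, every algorithm needs $\exp(\Omega(s))$ values, already for one period. This holds for adaptive randomized algorithms that receive exact values at complex frequencies. At accuracy $d^{-\beta}$, with $\beta\ge1/2$ fixed, the complexity is therefore $\exp(d^{1/2+o(1)})$. The same exponent governs basket option pricing, and it fixes the number of frequencies and the tolerance needed to train the nonnegative kernel of a monotone scheme.
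\end{abstract}

\section{Introduction}

The trade-off between expected wealth and conditional value-at-risk (CVaR) is a standard criterion for long-horizon investment \cite{RU,Forsyth}. For many return models the characteristic function (CF) is explicit and the density is not. Numerical methods that use the model only through its CF are then attractive, since one implementation serves all such models. Examples are the COS method \cite{FO}, $\epsilon$-monotone Fourier schemes \cite{FL} and Fourier-trained densities \cite{DD}.

Dang and Zhou \cite{DZ} fit a nonnegative Gaussian mixture to the CF of two coupled assets. They obtain a monotone mean--CVaR scheme, which converges if the training error tends to zero at a prescribed rate. They observe that the construction extends to $d$ assets at the cost of $d$-dimensional quadrature. This exponential cost is not forced by dynamic programming, because with free rebalancing the state is the scalar wealth. The obstacle lies in the kernel. The CF describes linear combinations of log-returns, whereas a portfolio is a linear combination of their exponentials. This leads to the question of how much of the CF a method must see before its policy can be trusted.

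Much work aims to reduce the dimension dependence of Fourier methods, through adaptive sparse grids \cite{BayerSG}, quasi-Monte Carlo integration \cite{BayerQMC} and tensor trains \cite{KP,AK,SF}. Good results have been reported for fifteen or twenty assets \cite{BayerQMC,AK}, and the number of CF evaluations is used as a measure of cost in \cite{SF}. The savings depend on the regularity or the tensor ranks of the particular model. To our knowledge, no worst-case bound subexponential in $d$ was known for arbitrarily coupled jumps at accuracy $1/d$. Nor do we know of a lower bound that excluded a polynomial method.

This paper supplies both. Let $\cN(d,\eps)$ be the least number of CF evaluations that yields accuracy $\eps$, and put
\begin{equation}\label{eq:s}
n_*=\min\{d,\eps^{-2}\},\qquad s=s(d,\eps)=\sqrt{n_*\log\frac{e}{n_*\eps^2}} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is
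\[
\max\Big\{e^{cs},\ \frac{c\,d}{\log d}\Big\}\ \le\ \cN(d,\eps)\ \le\ d\,\exp\big(Cs\log^{5/2}s\big).
\]
Thus the cost is linear in $d$ at fixed accuracy, and it is $\exp(d^{1/2+o(1)})$ at accuracy $1/d$. No method based on the CF alone is polynomial in both $d$ and $1/\eps$.

The upper bound rests on a formula for basket prices that uses only frequencies with about $\sqrt d$ nonzero entries. Laplace inversion turns the payoff into a product of $d$ complex numbers. The Gaussian component confines these numbers to a disc internally tangent to the unit circle, and on this disc the product is close to a sum of functions of few variables. For factors in $\{0,1\}$ this is the classical approximation of the AND function \cite{LN,BCWZ}. Our dyadic decomposition is suggested by quantum summation \cite{Heinrich}. Related results on low-order marginals, under noise or symmetry, appear in \cite{HLV,BMTW,Hsieh}.

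The lower bound starts from two jump laws with matching moments, as in \cite{LNS}. A trace-norm estimate, of the kind used in communication complexity \cite{Razborov,Sherstov}, shows that short exponential sums barely separate them. This alone says nothing about an algorithm that sees exact values. We therefore add rare jumps with random intensities, placed so that they conceal the difference from every short sequence of queries. The placement uses an inequality for exponential sums in the spirit of \cite{BE,Vybiral}. The final step is a standard adaptive sensing argument \cite{ACD}.

\section{Modelling}

\paragraph{Returns.}
There are $M$ periods, $d$ risky assets and a cash account. The vectors of log-returns over the periods are independent copies of $X=(X_1,\dots,X_d)$. We write
\[
G(\eta)=\E e^{i\eta\cdot X},\qquad R=(R_0,\dots,R_d)=(r,e^{X_1},\dots,e^{X_d}).
\]
Fix $\sigma>0$ and $B>1$. The gross cash return $r\in[0,\sqrt B]$ is known. Taking $r=0$ in effect removes the cash account.

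\begin{assumption}[Modelling assumptions]\label{ass}
The class $\cK_d$ consists of the laws of $X$ such that:
\begin{enumerate}[label=(A\arabic*),noitemsep,topsep=2pt]
\item (Gaussian component.) $X=Y+\sigma Z$, where $Z$ is standard normal in $\R^d$ and independent of $Y$.
\item (Exponential moments.) $\E e^{2|X_i|}\le B$ for $i=1,\dots,d$.
\end{enumerate}
\end{assumption}

For the lower bound we use only the subclass $\cJ_d\subset\cK_d$ of jump--diffusions with $G=e^{\Psi}$,
\begin{equation}\label{eq:Psi}
\Psi(\eta)=i\,b\cdot\eta-\tfrac12\sigma^2\,\eta\cdot\eta+\int(e^{i\eta\cdot y}-1)\,\nu(dy),
\end{equation}
where $\nu$ is a finite measure with finite support. Here $\Psi$ is defined on all of $\Cb^d$.

\begin{remark}[Examples and scope]
Condition (A1) holds for every L\'evy increment whose Brownian covariance is at least $\sigma^2I$. Subject to (A2), this includes Merton and Kou models with any pattern of co-jumps, such as the one calibrated in \cite{DZ}. Nothing is assumed about the dependence among the coordinates of $Y$. Pure-jump models are not covered.
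\end{remark}

\section{Mean--CVaR optimization}

\subsection{Mean--CVaR formulation}

Let $\mathcal Z$ be the probability simplex in $\R^{d+1}$, with vertices $e_0,\dots,e_d$. Given $W_0\ge0$ and contributions $q_m\ge0$, wealth evolves by
\[
W_{m+1}=(W_m+q_m)\,u_m\cdot R^{(m+1)},\qquad m=0,\dots,M-1,
\]
where $u_m\in\mathcal Z$ depends on the past. Fix $\alpha\in(0,1)$ and $\gamma>0$. By the threshold representation of CVaR \cite{RU}, the objective for a terminal wealth $W\ge0$ is
\begin{equation}\label{eq:U}
U(W)=\E W+\gamma\,\mathrm{CVaR}_\alpha(W)=\sup_{w\ge0}\E\,\Phi(W,w),\qquad
\Phi(x,w)=x+\gamma w-\tfrac\gamma\alpha(w-x)_+ .
\end{equation}
The pre-commitment value is $\cV=\sup U(W_M)=\sup_{w\ge0}F(w)$, where $F(w)=\sup\E\Phi(W_M,w)$ and the unmarked suprema are over policies.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\sigma,B,\alpha,\gamma,M,W_0$ and the $q_m$, and never on $d$, $\eps$ or the law.

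Since $\E(u\cdot R)^2\le B$ on $\mathcal Z$, every policy has $\E W_m^2\le C$. Also $F(0)\ge0$ and $F(w)\le C-\gamma(1/\alpha-1)w$. The threshold can therefore be restricted to $[0,w_{\max}]$ with $w_{\max}\le C$. The function $F$ is Lipschitz with constant $\gamma/\alpha$.

\paragraph{Bellman operators.}
Define
\[
\cT_m^uV(x)=\E\,V\big((x+q_m)\,u\cdot R\big),\qquad \cT_mV=\max_{u\in\mathcal Z}\cT_m^uV .
\]
Let $\cC_m$ be the set of concave nondecreasing functions on $[0,\infty)$ with Lipschitz constant at most $\ell_m=(1+\gamma/\alpha)B^{(M-m)/2}$. Then $\Phi(\cdot,w)\in\cC_M$. Moreover $\cT_m$ maps $\cC_{m+1}$ into $\cC_m$, because $\E\,u\cdot R\le\sqrt B$ and $\E V(a\cdot R)$ is concave in the vector $a$ of invested amounts.

\begin{lemma}[Verification]\label{lem:verify}
Let $V_M=\Phi(\cdot,w)$. Suppose that $V_m\in\cC_m$ and Borel feedback controls $u_m(\cdot)$ satisfy, for all $x\ge0$ and $m<M$,
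\begin{equation}\label{eq:verify}
\cT_mV_{m+1}(x)-\delta(1+x^2)\le V_m(x)\le\cT_m^{u_m(x)}V_{m+1}(x)+\delta(1+x^2).
\end{equation}
Then $F(w)-C\delta\le V_0(W_0)\le\E\Phi(W_M,w)+C\delta$, where $W_M$ is generated by these controls.
\end{lemma}

\begin{proof}
Under any policy, the first inequality gives $\E V_{m+1}(W_{m+1})\le\E V_m(W_m)+C\delta$. Under the given controls, the second gives $\E V_m(W_m)\le\E V_{m+1}(W_{m+1})+C\delta$. Sum over $m$.
\end{proof}

\subsection{Information model and problem statement}

\begin{definition}[CF complexity]
An algorithm knows all data except the law of $X$, which it accesses by evaluating $G$. It may choose frequencies adaptively and at random, by measurable rules. The number $\cN(d,\eps)$ is the least $N$ for which some algorithm uses at most $N$ evaluations and, for every law in $\cK_d$ and every $r$, returns $\cV$ to within $\eps$ with probability at least $2/3$.
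\end{definition}

When we count operations, real arithmetic, comparisons and elementary functions have unit cost.

\section{Sparse Fourier approximation}

\subsection{Products on a tangent disc}

Put $\sigma_1=\sigma/\sqrt2$. For $\re\zeta\ge0$, let $\varphi(\zeta)=\E\exp(-\zeta e^{\sigma_1Z_1})$ be the lognormal Laplace transform.

\begin{lemma}[Range of $\varphi$]\label{lem:disc}
There is $\rho\in(0,1/4]$, depending only on $\sigma$, such that $\varphi$ takes its values in $\D=\{z\in\Cb:|z-\rho|\le1-\rho\}$.
\end{lemma}

\begin{proof}
The lognormal law has a density and a finite positive variance. Hence, for real $t$,
\[
1-|\varphi(it)|^2\ge c\min\{t^2,1\},\qquad |1-\varphi(it)|^2\le C\min\{t^2,1\}.
\]
The identity $(1-\rho)^2-|z-\rho|^2=(1-\rho)(1-|z|^2)-\rho|1-z|^2$ then shows that $\varphi(it)\in\D$ for all $t$ if $\rho$ is small. The function $\varphi-\rho$ is bounded and continuous on the closed half-plane and analytic inside. The Phragm\'en--Lindel\"of principle completes the proof.
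\end{proof}

A function has \emph{order at most $k$} if it is a finite sum of bounded measurable functions, each depending on at most $k$ of the variables.

\begin{lemma}[Low-order approximation of products]\label{lem:product}
Let $n\ge1$ and $L\ge\log(3n)$. There is $Q:\D^n\to\Cb$, of order at most $k\le C\sqrt{nL}\,\log(2n)$, such that $|Q(z)-z_1\cdots z_n|\le e^{-L}$ on $\D^n$.
\end{lemma}

The proof is in Appendix~\ref{app:product}. On the full unit disc no such approximation exists with $k<n$, since $z_1\cdots z_n$ is orthogonal on the torus to all functions of lower order. This is why (A1) matters.

\subsection{A sparse formula for basket prices}

Write $\Xi=\Xi(n,L)=L+\sqrt{nL}\,\log(2n)\log(2nL)$.

\begin{proposition}[Sparse Fourier formula]\label{prop:sparse}
Let $n,L,k$ be as in Lemma~\ref{lem:product}. There is a set $\Lambda\subset\R^n$ of at most $e^{C\Xi}$ frequencies, each with at most $k$ nonzero entries, with the following property. For every $a\in[0,\infty)^n$ one can compute, in $e^{C\Xi}$ operations, coefficients with $|c_\eta(a)|\le e^{C\Xi}$ such that
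\begin{equation}\label{eq:sparse}
\Big|\E\Big(1-\sum_{i=1}^na_ie^{X_i}\Big)_+-\sum_{\eta\in\Lambda}c_\eta(a)\,G(\eta)\Big|\le Ce^{-L}\qquad\text{for every law in }\cK_n .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:sparse}. We apply it to the capped means
\[
\psi(u,K)=\E\min\{u\cdot R,K\},\qquad u\in\mathcal Z,\quad -\infty<K\le\infty .
\]

\begin{corollary}[Capped means]\label{cor:psi}
Let $\delta\in(0,1)$, $n\le d$ and $L=\log(3n)+2\log(1/\delta)$. Suppose that the risky holdings of $u$ lie in a given set of $n$ coordinates. Then $\psi(u,K)$ can be computed to within $C\delta$, in $e^{C\Xi}$ operations, from the values of $G$ on a copy of $\Lambda$ placed on those coordinates. These values are needed only to within $e^{-C\Xi}$.
\end{corollary}

\begin{proof}
If $K>B/\delta$, replace $K$ by $B/\delta$. The error is at most $\E(u\cdot R-B/\delta)_+\le\delta$. Put $K'=K-u_0r$. If $K'\le0$, then $\psi(u,K)=K$. Otherwise
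\[
\psi(u,K)=K-K'\,\E\Big(1-\sum_{i\ge1}(u_i/K')e^{X_i}\Big)_+ .
\]
The marginal law of the $n$ coordinates belongs to $\cK_n$, so \eqref{eq:sparse} applies, and $K'e^{-L}\le B\delta$. We take the real part of the result. The last claim follows from the bounds on $|\Lambda|$ and $|c_\eta|$.
\end{proof}

\section{Numerical methods}\label{sec:scheme}

\subsection{Discretization}

Let $1/h\ge2$ be an integer. The wealth nodes are $x_j=jh$ for $0\le j\le h^{-2}$, and the threshold nodes are the multiples of $h$ in $[0,w_{\max}]$. We use Corollary~\ref{cor:psi} with
\begin{equation}\label{eq:param}
n=\min\{d,h^{-2}\},\qquad\delta=h^3 .
\end{equation}
The control set is not discretized. We search it by the greedy Frank--Wolfe method, in the form studied in \cite{Zhang}.

\subsection{Numerical scheme}

For each threshold node $w$, set $V_M=\Phi(\cdot,w)$ and perform the next three steps for $m=M-1,\dots,0$. The function $V=V_{m+1}\in\cC_{m+1}$ will be piecewise linear, so that
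\begin{equation}\label{eq:mixture}
V(x)=V(0)+\sum_l\beta_l\min\{x,K_l\},\qquad \beta_l\ge0,\quad\sum_l\beta_l\le\ell_{m+1},\quad 0<K_l\le\infty,
\end{equation}
with $O(h^{-2})$ terms.

\paragraph{Evaluation.}
At the node $x_j$ put $y=x_j+q_m$ and define the smoothed objective
\[
f(u)=\frac1h\int_0^h\E\,V\big(y(u\cdot R+t)\big)\,dt .
\]
If $y=0$, then $f=V(0)$. Otherwise the integrand equals $V(0)+y\sum_l\beta_l\,(t+\psi(u,K_l/y-t))$. For $u$ with at most $n$ risky holdings, Corollary~\ref{cor:psi} and the midpoint rule with $h^{-2}$ points give a value $\widehat f(u)$ with
\begin{equation}\label{eq:fhat}
|\widehat f(u)-f(u)|\le Cyh^3,\qquad|\widehat f(u)-\cT_m^uV(x_j)|\le C_*yh
\end{equation}
for a constant $C_*$.

\paragraph{Intervention.}
Start from $u^{(0)}=e_0$. For $t=0,\dots,h^{-2}-1$, put $\lambda_t=2/(t+2)$ and let $u^{(t+1)}$ maximize $\widehat f$ among the $d+1$ portfolios $(1-\lambda_t)u^{(t)}+\lambda_te_i$. Each of them has at most $n$ risky holdings. Denote the last iterate by $u_{m,j}$, and set $v_j=\widehat f(u_{m,j})-C_*yh$.

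\paragraph{Interpolation.}
Let $V_m$ be the infimum of the affine functions that have slope in $[0,\ell_m]$ and lie on or above all points $(x_j,v_j)$. It belongs to $\cC_m$ and has kinks only at nodes. Set $u_m(x)=u_{m,j}$, where $x_j$ is the largest node not exceeding $x$.

\paragraph{Initial time.}
Select the threshold node with the largest $V_0(W_0)$. Return this number, denoted by $\cV_h$, and the associated controls.

\section{Complexity analysis}

\subsection{Upper bound}

\begin{lemma}[Accuracy and cost]\label{lem:upper}
For every law in $\cK_d$ we have $|\cV_h-\cV|\le Ch$, and the returned policy satisfies $U(W_M)\ge\cV-Ch$. If $e^{-d}\le\eps\le1/2$, both errors can be made at most $\eps$ with $d\exp(Cs\log^{5/2}(2s))$ operations and CF evaluations.
\end{lemma}

\begin{proof}
\emph{Search error.} We have $f(u)=\E\overline V(u\cdot R)$, where $\overline V$ is concave and $\overline V'(t)=(V(y(t+h))-V(yt))/h$. This derivative is Lipschitz with constant $Cy/h$. Let $g_t=\max f-f(u^{(t)})$. By concavity, some vertex $e_i$ satisfies $\E[\overline V'(u^{(t)}\cdot R)(R_i-u^{(t)}\cdot R)]\ge g_t$. Since $\E(R_i-u\cdot R)^2\le2B$, Taylor's formula and \eqref{eq:fhat} give
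\[
g_{t+1}\le(1-\lambda_t)g_t+Cy(\lambda_t^2/h+h^3).
\]
Multiplying by $(t+1)(t+2)$ and summing yields $g_t\le Cy(1/(ht)+h^3t)$. At $t=h^{-2}$ this is at most $Cyh$. As $f(u)\ge\cT_m^uV(x_j)$ for every $u$, we obtain
\[
\cT_mV(x_j)-Ch(1+x_j)\le v_j\le\cT_m^{u_{m,j}}V(x_j).
\]

\emph{Propagation.} The tangent lines of $\cT_mV\in\cC_m$ lie above the points $(x_j,v_j)$, so $V_m\le\cT_mV$. Let $x_j$ be the largest node not exceeding $x$. Then $x-x_j\le h(1+x^2)$. Both $V_m(x)$ and $\cT_m^{u_m(x)}V(x)$ lie in the interval $[v_j,\cT_mV(x)]$, whose length is at most $Ch(1+x^2)$. Hence \eqref{eq:verify} holds with $Ch$ in place of $\delta$. Lemma~\ref{lem:verify} and the Lipschitz continuity of $F$ give
\[
\cV-Ch\le\cV_h\le U(W_M)+Ch\le\cV+Ch .
\]

\emph{Cost.} Take $h$ to be a small multiple of $\eps$. Corollary~\ref{cor:psi} is used at most $Cdh^{-C}\le de^{CL}$ times, so the total cost is at most $de^{C\Xi}$. By \eqref{eq:s},
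\[
n\le Cn_*\le Cs^2,\qquad 2\log\frac1\eps=\log\frac1{n_*\eps^2}+\log n_*\le\frac{s^2}{n_*}\log(en_*).
\]
Also $L\le C\log(1/\eps)\le Cn_*$, because $\eps\ge e^{-d}$. Therefore $nL\le Cs^2\log(2s)$, and
\begin{equation}\label{eq:kXi}
k\le Cs\log^{3/2}(2s),\qquad\Xi\le Cs\log^{5/2}(2s).
\end{equation}
This proves the cost bound.
\end{proof}

\subsection{Lower bound}

In this subsection $M=1$ and $W_0+q_0=1$. We assume $B\ge B_0$, where $B_0=B_0(\sigma,\alpha,\gamma)$ is large enough for the laws constructed below. Let $\cE_N$ be the set of exponential sums
\[
f(y)=\sum_{j=1}^Nc_je^{i\eta_j\cdot y},\qquad c_j\in\Cb,\quad\eta_j\in\Cb^n,
\]
and write $\|f\|_\square=\max\{|f(y)|:y\in\{0,1,2\}^n\}$. We identify $\R^n$ with the first $n$ coordinates of $\R^d$, and put
\[
K_0=\tfrac14(e+1)^2,\qquad\overline W=\frac1n\sum_{i=1}^ne^{X_i}.
\]

\begin{lemma}[Two nearly indistinguishable laws]\label{lem:pair}
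Let $n,k$ be integers with $C\le n\le d$ and $\sqrt n\le k\le cn$. There are two laws in $\cJ_d$, indexed by $\theta\in\{0,1\}$, with a common drift and with jump measures $\nu_\theta$ on $\{0,1,2\}^n$ of equal mass $\lambda\le C$, such that:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $|\int f\,d(\nu_1-\nu_0)|\le C2^{-k}\sqrt N\,\|f\|_\square$ for all $N$ and all $f\in\cE_N$.
\item Let $P_\theta=\E(K_0-\overline W)_+$ and $U_\theta=U(\overline W)$ under law $\theta$. Then $P_0-P_1$ and $U_1-U_0$ are both at least $\Gamma:=c\,n^{-1/2}e^{-Ck^2/n}$.
\item Under law $\theta$, every $u\in\mathcal Z$ satisfies $U(u\cdot R)\le u_0(1+\gamma)r+(1-u_0)U_\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A small norming set]\label{lem:norming}
Let $\kappa\ge\sqrt n$ and $N\le e^\kappa$. There is $S\subset\Z^n\cap[-C\kappa,C\kappa]^n$ with $|S|\le e^{C\kappa}$ such that $\|f\|_\square\le N\max_S|f|$ for all $f\in\cE_N$. Here $C$ is absolute.
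\end{lemma}

These lemmas are proved in Appendices~\ref{app:pair} and~\ref{app:norming}. Together they show that any combination of queries that responds to $\nu_1-\nu_0$ responds far more strongly to some point of $S$. Small random jump intensities on $S$ then hide $\theta$.

\begin{lemma}[Lower bound for exact queries]\label{lem:lower}
There are $d_0$ and $\eps_0>0$ such that the following holds for $d\ge d_0$ and $e^{-d}\le\eps\le\eps_0$. Let an algorithm evaluate $\Psi$ exactly at up to $N$ adaptively chosen points of $\Cb^d$. Suppose that, for every law in $\cJ_d$ and every $r$, it performs a fixed one of these tasks with probability at least $2/3$:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item computing $\cV$ to within $\eps$;
\item finding an $\eps$-optimal portfolio;
\item computing $\E(K_0-u\cdot R)_+$ to within $\eps$, for any given $u\in\mathcal Z$.
\end{enumerate}
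Then $N\ge e^{cs}$. For task (a), also $N\ge cd/\log d$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the main result.

\begin{theorem}[CF complexity of mean--CVaR optimization]\label{thm:main}
Let $B\ge B_0$, $d\ge d_0$ and $e^{-d}\le\eps\le\eps_0$, and define $s$ by \eqref{eq:s}.
\begin{enumerate}[label=(\roman*),topsep=2pt]
\item For every fixed $M$,
\[
\cN(d,\eps)\le d\exp\big(Cs\log^{5/2}s\big).
\]
The scheme of Section~\ref{sec:scheme} achieves this deterministically and with real frequencies. It returns an $\eps$-optimal policy, and its operation count obeys the same bound.
\item Already for $M=1$ and unit initial investment,
\[
\cN(d,\eps)\ge\max\{e^{cs},\ cd/\log d\}.
\]
This remains true on $\cJ_d$ and with exact values at complex frequencies.
\end{enumerate}
\end{theorem}

In the setting of (ii), the two bounds give the following as $d\to\infty$:
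\[
\begin{array}{l|l}
\text{accuracy}&\cN(d,\eps)\\\hline
\eps\le\eps_0\text{ fixed}&d^{1+o(1)}\\
\eps=d^{-\beta},\ \beta>0&\exp\big(d^{\min\{\beta,1/2\}+o(1)}\big)\\
\eps=\exp(-d^\beta),\ 0<\beta\le1&\exp\big(d^{(1+\beta)/2+o(1)}\big)
\end{array}
\]

\section{Generality and extensions}

\paragraph{Fourier-trained monotone schemes.}
The scheme of Section~\ref{sec:scheme} uses signed coefficients, and its analysis does not rely on monotonicity. The approach of \cite{DZ} instead replaces the law by a fitted probability law, whose Bellman operator is exactly monotone. The next result says what the fit must achieve.

\begin{corollary}[Training guarantee]\label{cor:train}
Let $e^{-d}\le\eps\le1/2$. There is a set $\Lambda_d\subset\R^d$, independent of the law, with
\[
\log|\Lambda_d|\le Cs\log^{3/2}(2s)\log(2d)
\]
and the following properties.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
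\item Suppose that the CFs of two laws in $\cK_d$ differ by at most $\exp(-Cs\log^{5/2}(2s))$ on $\Lambda_d$. Then their values differ by at most $\eps$, and an optimal Bellman policy of either law is $\eps$-optimal for the other.
\item Every law in $\cK_d$ is matched exactly on $\Lambda_d$ by a Gaussian mixture in $\cK_d$ with nonnegative weights, common covariance $\sigma^2I$ and at most $2|\Lambda_d|+d+1$ components.
\end{enumerate}
\end{corollary}

\begin{proof}
Use \eqref{eq:param} with $h$ a small multiple of $\eps$. Let $\Lambda_d$ be the union of the copies of $\Lambda$ on all sets of $n$ coordinates. Each frequency has at most $k$ nonzero entries, so $|\Lambda_d|\le d^k|\Lambda|$. The size bound follows from \eqref{eq:kXi} and $s\le2d$.

(i) Mark the second law by a prime. By Corollary~\ref{cor:psi}, $|\psi(u,K)-\psi'(u,K)|\le Ch^3$ whenever $u$ has at most $n$ risky holdings. For general $u$ we use Maurey's sampling argument. Let $\bar u$ be the average of $h^{-2}$ independent vertices drawn with probabilities $u_i$, independently of $R$. Then $\E|u\cdot R-\bar u\cdot R|\le h\sqrt B$ under both laws. Hence $|\psi-\psi'|\le Ch$ for all $u$ and $K$.

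Every $V\in\cC_{m+1}$ has the form \eqref{eq:mixture} with an integral in place of the sum. Thus $|\cT^u_mV(x)-\cT'^{\,u}_mV(x)|\le Ch(1+x)$. For each $w$, the exact Bellman functions and Borel maximizers of the second law therefore satisfy \eqref{eq:verify} for the first law, with $Ch$ in place of $\delta$. Apply Lemma~\ref{lem:verify} to every $w$, and then to an optimal threshold of the second law. This gives $\cV-Ch\le\cV'\le U(W_M)+Ch\le\cV+Ch$.

(ii) By Richter's theorem \cite{Richter}, the integrals of $m$ real integrable functions against a probability measure are reproduced by a probability measure with at most $m+1$ atoms. Apply it to the law of $Y$ and to the functions $\cos(\eta\cdot y)$, $\sin(\eta\cdot y)$ for $\eta\in\Lambda_d$, and $\E e^{2|y_i+\sigma Z_i|}$ for $i\le d$.
\end{proof}

Both requirements in (i) are sharp up to logarithmic factors in the exponent. For the number of frequencies this follows from Theorem~\ref{thm:main}. For the tolerance, take the pair of Lemma~\ref{lem:pair} with the parameters chosen in Appendix~\ref{app:lower}. With $r=0$ their values differ by at least $8\eps$. Yet part (i) of that lemma gives $|G_0-G_1|\le|\Psi_0-\Psi_1|\le Ce^{-cs}$ at \emph{every} real frequency.

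\paragraph{Option pricing.}
Basket puts with weights in $\mathcal Z$ have the same exponent $s$. The lower bound is Lemma~\ref{lem:lower}(c). For the upper bound, write $\E(K-u\cdot R)_+=K-\psi(u,K)$ and apply Corollary~\ref{cor:psi} to one random portfolio $\bar u$ as above. By Markov's inequality this has error at most $\eps$ with probability at least $2/3$, and it uses $\exp(Cs\log^{5/2}(2s))$ evaluations.

\paragraph{Simulation from the CF.}
Given a simulator, Monte Carlo prices the put in Lemma~\ref{lem:lower}(c) to within $d^{-1/2}$ from $O(d)$ draws. This remains true if each draw has total variation error at most $1/(8\sqrt d)$, since $K_0<4$. Consequently, any procedure that produces one such draw from the CF of an arbitrary law in $\cJ_d$ needs $e^{c\sqrt d}$ evaluations for large $d$.

\section{Conclusion}

With a Gaussian component and otherwise arbitrary dependence, the mean--CVaR problem is determined to accuracy $1/d$ by CF values at frequencies with $d^{1/2+o(1)}$ nonzero entries. This gives a subexponential scheme and a training guarantee for monotone kernels. The lower bound shows that no choice of quadrature, contour, tensor format or network improves the power $1/2$ in the worst case.

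The results are asymptotic. We have not optimized the constants and do not claim that the scheme is competitive at moderate $d$. The lower bound concerns methods that access the model only through its CF, so it leaves room for methods that exploit a simulator or a known factor structure. Two questions remain open: the exact power of the logarithm in Theorem~\ref{thm:main}, and the exponent for pure-jump models.

\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

If $L>n$, take $Q(z)=z_1\cdots z_n$ and $k=n$. Assume from now on that $L\le n$.

\emph{Step 1: a circumscribed polygon.}
Fix a small $c_0\le1/4$. Using a geometric grading towards $0$, partition $[-\pi,\pi]$ into $J\le C\log(2n)$ intervals whose midpoints $\theta_j$ and half-lengths $h_j$ satisfy
\[
c\max\{|\theta_j|,n^{-1/2}\}\le h_j\le c_0\max\{|\theta_j|,n^{-1/2}\}.
\]
Draw the tangents to $\D$ at the points $\rho+(1-\rho)e^{i\theta}$, where $\theta$ runs over the endpoints of the intervals. They bound a convex polygon containing $\D$, with vertices
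\[
\omega_j=\rho+(1-\rho)e^{i\theta_j}/\cos h_j .
\]
We have $|\rho+(1-\rho)e^{i\theta}|^2=1-2\rho(1-\rho)(1-\cos\theta)$ and $1/\cos h_j\le1+h_j^2$. For small $c_0$ it follows that
\[
\tfrac12\le|\omega_j|\le1-c\theta_j^2+\tfrac1n,\qquad|1-\omega_j|\le C\big(|\theta_j|+\tfrac1n\big).
\]
Put $\beta_j=2/n-\log\omega_j$, with the principal logarithm. Then $\re\beta_j\ge c\theta_j^2+1/n$ and $|\beta_j|\le C(|\theta_j|+1/n)$. Hence
\begin{equation}\label{eq:beta}
|\beta_j|^2\le C\re\beta_j,\qquad|\omega_j|^x\le e\quad(0\le x\le n).
\end{equation}
Write $\rho$ as a convex combination of the vertices, and triangulate the polygon from $\rho$. Barycentric coordinates then give functions $p_j:\D\to[0,1]$ with
\[
\sum_jp_j(z)=1,\qquad\sum_jp_j(z)\,\omega_j=z .
\]
They are Lipschitz with constant $C\sqrt n$, since $h_j\ge cn^{-1/2}$.

\emph{Step 2: powers of one vertex.}
Consider the entire function $E_j(t)=\exp((2-n\beta_j)\sin^2t)$, which equals $\omega_j^x$ when $x=n\sin^2t$ is an integer. Let $b=\sqrt{L/n}\le1$. For $|\im t|\le b$, write $\sin t=a_1+ia_2$. Then $|a_2|\le2b$ and $|\sin t|\le2$. Maximizing over $a_1$ gives
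\[
-\re(\beta_j\sin^2t)=(a_2^2-a_1^2)\re\beta_j+2a_1a_2\im\beta_j\le\frac{|\beta_j|^2}{\re\beta_j}\,a_2^2\le Cb^2 .
\]
So $|E_j|\le e^{CL}$ on this strip, and its $m$th Fourier coefficient is at most $e^{CL-|m|b}$ in modulus.

The function $E_j$ is even and $\pi$-periodic. Its Fourier sum of order $2m_0$ is therefore a polynomial $\Pi_j$ of degree at most $m_0$ in $x=n\sin^2t$. The error of this sum is at most $Cb^{-1}e^{CL-2m_0b}$. Since $b^{-1}J4^J\le e^{CL}$, a choice $m_0=\lceil C\sqrt{nL}\,\rceil$ gives
\begin{equation}\label{eq:Pi}
|\Pi_j(x)-\omega_j^x|\le e^{-L}/(J4^J),\qquad x=0,\dots,n .
\end{equation}

\emph{Step 3: random labels.}
Given $z\in\D^n$, assign independent labels to the indices $i$, where $i$ receives label $j$ with probability $p_j(z_i)$. Let $N_j$ count the indices with label $j$. By independence, $z_1\cdots z_n=\E\prod_j\omega_j^{N_j}$. Define
\begin{equation}\label{eq:Q}
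Q(z)=\E\prod_{j=1}^J\Pi_j(N_j).
\end{equation}
By \eqref{eq:beta} and \eqref{eq:Pi}, all factors have modulus at most $4$. Replacing them one at a time shows that $|\prod_j\Pi_j(N_j)-\prod_j\omega_j^{N_j}|\le e^{-L}$ for every labelling. This proves the error bound.

The product in \eqref{eq:Q} is a polynomial of degree at most $k=Jm_0$ in the indicators of the labels. The expectation of each monomial depends on at most $k$ of the $z_i$. Hence $Q$ has order at most $k$.\qed

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

\emph{Reduction to a product.}
With $\zeta=1+it$, Laplace inversion gives
\begin{equation}\label{eq:laplace}
(1-x)_+=\frac1{2\pi}\int_\R\frac{e^\zeta}{\zeta^2}\,e^{-\zeta x}\,dt\quad(x\ge0),\qquad\frac1{2\pi}\int_\R\Big|\frac{e^\zeta}{\zeta^2}\Big|\,dt=\frac e2 .
\end{equation}
It suffices to approximate $I(\zeta)=\E\exp(-\zeta\sum_ia_ie^{X_i})$ with one set $\Lambda$, uniformly in $t$, and then to integrate the coefficients.

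Split the Gaussian component as $X=X'+\sigma_1Z''$, where $X'=Y+\sigma_1Z'$ and $Y,Z',Z''$ are independent. Then
\[
I(\zeta)=\E\prod_iF_i(X_i'),\qquad F_i(y)=\varphi(\zeta a_ie^y),
\]
and $F_i$ takes values in $\D$ by Lemma~\ref{lem:disc}.

\emph{Periodization.}
Jensen's inequality gives $\E e^{2|X'_i|}\le B$. Hence $X'$ lies outside $[-L,L)^n$ with probability at most $nBe^{-2L}\le Be^{-L}$. Let $\widetilde Q$ be the periodic extension of $Q(F_1(y_1),\dots,F_n(y_n))$ from this cube. Then $|\widetilde Q|\le2$ and
\[
|I(\zeta)-\E\widetilde Q(X')|\le(1+3B)e^{-L}.
\]
The Fourier coefficients $\widetilde Q_\eta$, $\eta\in(\pi/L)\Z^n$, have modulus at most $2$. Since $\widetilde Q$ has order at most $k$, they vanish outside the set $\Lambda^*$ of lattice points with at most $k$ nonzero entries. Convolution with the law of $\sigma_1Z'$ makes the Fourier series absolutely convergent. Therefore
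\begin{equation}\label{eq:series}
\E\widetilde Q(X')=\sum_{\eta\in\Lambda^*}\widetilde Q_\eta\,e^{-\sigma^2|\eta|^2/4}\,\E e^{i\eta\cdot Y}
=\sum_{\eta\in\Lambda^*}\widetilde Q_\eta\,e^{\sigma^2|\eta|^2/4}\,G(\eta).
\end{equation}

\emph{Truncation.}
Summing over the possible supports, we get
\[
\sum_{\eta\in\Lambda^*}e^{-\sigma^2|\eta|^2/8}\le\sum_{j\le k}\binom nj(CL)^j\le(CnL)^k=:A,\qquad A\le e^{C\Xi}.
\]
Let $\Lambda=\{\eta\in\Lambda^*:e^{\sigma^2|\eta|^2/8}\le Ae^L\}$. The terms of \eqref{eq:series} outside $\Lambda$ sum to at most $2e^{-L}$ in modulus. Moreover $|\Lambda|\le A^2e^L$, and on $\Lambda$ the coefficient of $G(\eta)$ is at most $2A^2e^{2L}$ in modulus. Integrating against \eqref{eq:laplace} proves \eqref{eq:sparse}.

\emph{Operation count.}
It suffices to compute each coefficient to within $e^{-C\Xi}$. If $L>n$, then $\widetilde Q_\eta$ is a product of $n$ one-dimensional Fourier coefficients. Otherwise put
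\[
\widehat p_{lj}=\frac1{2L}\int_{-L}^Lp_j(F_l(y))\,e^{-i\eta_ly}\,dy .
\]
By \eqref{eq:Q}, we obtain $\widetilde Q_\eta$ by expanding the polynomial $\prod_{l=1}^n\sum_j\widehat p_{lj}x_j$ and replacing each monomial $\prod_jx_j^{N_j}$ by $\prod_j\Pi_j(N_j)$. At most $(n+1)^J\le e^{C\Xi}$ monomials occur at each stage. Since $\sum_j|\widehat p_{lj}|\le1$, errors of size $\delta'\le1/(nJ)$ in the $\widehat p_{lj}$ change the result by at most $CnJ4^J\delta'$.

It remains to compute the integrals that define $\varphi$, $\Pi_j$ and $\widehat p_{lj}$, and the integral in $t$. All are one-dimensional, and they are nested to depth at most three. After truncation with error $e^{-C\Xi}$, each has a range and a Lipschitz constant of size $e^{O(\Xi)}$. These bounds are uniform in $a$, because $|xe^{-\zeta x}|\le1$ for $x\ge0$. Midpoint rules with $e^{O(\Xi)}$ points therefore suffice.\qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

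\emph{Step 1: the price after one jump.}
For $v\in[\frac14,\frac34]$, let $\pi_v$ give the points $0,1,2$ the masses $v/2,\,1-v,\,v/2$. Let $J_1,\dots,J_n$ be independent with law $\pi_v$, and independent of $Z$. Put
\[
A_v=\frac1n\sum_{i=1}^ne^{J_i+\sigma Z_i-\sigma^2/2},\qquad H(v)=\E(K_0-A_v)_+ .
\]
The mean $\E A_v=e+v(e-1)^2/2$ increases in $v$ and equals $K_0$ at $v=\frac12$. We claim that
\begin{equation}\label{eq:H}
|H(v)-(K_0-\E A_v)_+|\le\frac C{\sqrt n},\qquad H(\tfrac12)\ge\frac c{\sqrt n},\qquad H(v)\le\frac C{\sqrt n}\,e^{-cn(v-1/2)^2}\ \ (v\ge\tfrac12).
\end{equation}
The first bound follows from $\operatorname{Var}A_v\le C/n$. For the second, let $\Delta=A_{1/2}-K_0$. H\"older's inequality gives $2H(\frac12)=\E|\Delta|\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}\ge cn^{-1/2}$. For the third, the summands of $A_v$ are nonnegative with bounded second moments. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
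\begin{equation}\label{eq:tail}
\Pb(A_v\le\E A_v-t)\le e^{-cnt^2},\qquad t\ge0 .
\end{equation}
Now integrate this bound in $H(v)=\int_0^\infty\Pb(A_v\le K_0-t)\,dt$.

\emph{Step 2: $H$ is far from polynomials.}
Let $\delta$ be the uniform distance on $[\frac14,\frac34]$ from $H$ to the polynomials of degree at most $k$, attained by $P$. We show that
\begin{equation}\label{eq:dist}
\delta\ge c\,n^{-1/2}e^{-Ck^2/n}.
\end{equation}
We may assume $\delta\le n^{-1/2}$. The function $T(t)=P(\frac12+\frac14\sin t)$ is a trigonometric polynomial of degree at most $k$. By \eqref{eq:H} and $k\ge\sqrt n$, we have $|T(t+1/k)-T(t)|\le Cn^{-1/2}$. Taylor's formula and Bernstein's inequality $\|T''\|_\infty\le k\|T'\|_\infty$ give $\|T'\|_\infty\le Ckn^{-1/2}$. Applying Bernstein's inequality again, $\|T^{(m)}\|_\infty\le Ck^mn^{-1/2}$ for all $m\ge1$.

Let $m=\lceil C_0k^2/n\rceil$ with $C_0$ large, and put $a=m/(4ek)$. If $k\le cn$ with $c$ small in terms of $C_0$, then $a\le\frac12$. Also $na^2\ge C_0m/(4e)^2$. At the nodes $t_j=a(1+j/m)$, $0\le j<m$, the last bound in \eqref{eq:H} therefore gives
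\[
|T(t_j)|\le\delta+Cn^{-1/2}e^{-cC_0m}.
\]
Interpolate $T$ at these nodes and evaluate at $0$. The moduli of the Lagrange weights sum to
\[
\sum_j\prod_{l\ne j}\frac{m+l}{|j-l|}\le\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .
\]
The remainder is at most $\|T^{(m)}\|_\infty(2a)^m/m!\le Cn^{-1/2}2^{-m}$. Hence
\[
cn^{-1/2}\le H(\tfrac12)\le\delta+(4e)^m\big(\delta+Cn^{-1/2}e^{-cC_0m}\big)+Cn^{-1/2}2^{-m},
\]
where $c$ and $C$ do not depend on $C_0$. Since $m\ge C_0$, for large $C_0$ the terms without $\delta$ are at most half of the left side. This proves \eqref{eq:dist}.

By the Hahn--Banach and Riesz theorems, some signed measure of total variation $1$ on $[\frac14,\frac34]$ annihilates these polynomials and integrates $H$ to $\delta$. Doubling its positive and negative parts gives probability measures $\varrho_0,\varrho_1$. They have equal moments up to order $k$, and $\int H\,d(\varrho_0-\varrho_1)=2\delta$.

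\emph{Step 3: the two laws, and (ii).}
In \eqref{eq:Psi} take
\[
\nu_\theta=\lambda\int\pi_v^{\otimes n}\,\varrho_\theta(dv),\qquad
b_i=-\tfrac{\sigma^2}2\ \ (i\le n),\qquad b_i=-\tfrac{\sigma^2}2-\log(1+\gamma)\ \ (i>n).
\]
Note that $1<K_0<e^2$. Given no jump, $\overline W$ has mean $1$, so $\overline W\le K_0$ with probability at least $1-C/n$. Given two or more jumps, this event has probability at most $e^{-cn}$. To see this, discard all but two jumps, which only decreases $\overline W$, and condition on their parameters $v$. The summands are then independent with mean at least $e^2$, and the argument for \eqref{eq:tail} applies. Thus
\[
e^{-\lambda}(1-C/n)\le\Pb(\overline W\le K_0)\le(1+\lambda)e^{-\lambda}+e^{-cn}.
\]
For large $n$, continuity gives $\lambda$ such that $\Pb(\overline W\le K_0)=\alpha$ under law $0$. The display bounds $\lambda$ above and away from zero in terms of $\alpha$. In particular, (A2) holds for both laws if $B_0$ is large.

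Conditioning on the number of jumps gives
\[
P_0-P_1\ge2\lambda e^{-\lambda}\delta-K_0e^{-cn}\ge c\,n^{-1/2}e^{-Ck^2/n},
\]
provided that $k/n$ is small and $n$ is large. Under law $0$, the number $K_0$ is an $\alpha$-quantile of $\overline W$, so it attains the supremum in \eqref{eq:U}. Under law $1$ it is an admissible threshold. The means of $\overline W$ agree, because $\varrho_0$ and $\varrho_1$ have the same first moment. Hence $U_1-U_0\ge(\gamma/\alpha)(P_0-P_1)$, which proves (ii).

\emph{Step 4: proof of (iii).}
The functional $U$ is concave and positively homogeneous, and $U(W+t)=U(W)+(1+\gamma)t$ for constants $t\ge0$. The first $n$ assets are exchangeable, so equal weights are optimal among them. The other risky assets are independent of these and have mean $1/(1+\gamma)$. By Jensen's inequality in \eqref{eq:U}, replacing them by their means does not decrease $U$. A unit invested in them thus contributes at most $1$, and $1\le\E\overline W\le U_\theta$. This proves (iii).

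\emph{Step 5: proof of (i).}
Let $x,x'$ be independent and uniform on $\{0,1\}^n$. For $I\subset\{1,\dots,n\}$ put $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. Then
\[
\int f\,d\pi_v^{\otimes n}=\E\Big[f(x+x')\prod_i\big(1+(2v-1)(-1)^{x_i+x_i'}\big)\Big]=\sum_I(2v-1)^{|I|}f_I,
\]
where $f_I=\E[f(x+x')\chi_I(x)\chi_I(x')]$. The integral of $(2v-1)^{|I|}$ against $\varrho_1-\varrho_0$ vanishes for $|I|\le k$. Otherwise it is at most $2^{-k}$ in modulus, since $|2v-1|\le\frac12$.

The numbers $f_I$ are the diagonal entries, in the orthonormal basis $(\chi_I)$, of the integral operator with kernel $f(x+x')$. This operator has rank at most $N$ and Hilbert--Schmidt norm at most $\|f\|_\square$. So $\sum_I|f_I|$ is bounded by its trace norm, which is at most $\sqrt N\|f\|_\square$. This proves (i).\qed

\section{Proof of Lemma~\ref{lem:norming}}\label{app:norming}

By scaling, it suffices to treat $f\in\cE_N$ with $\|f\|_\square=N$, attained at some $x\in\{0,1,2\}^n$. We seek one set $S$ that meets $A_f=\{y\in\Z^n:|f(y)|\ge1\}$ for every such $f$.

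\emph{Each $A_f$ is large.}
Let $\xi_0,\dots,\xi_N$ be independent vectors with independent Poisson$(\kappa)$ coordinates. The matrix $(f(x+\xi_j-\xi_l))_{j,l}$ has size $N+1$ and rank at most $N$. Being singular, it is not strictly diagonally dominant. Its diagonal entries have modulus $N$, so some off-diagonal entry has modulus at least $1$. A union bound gives
\[
\Pb(x+\xi_0-\xi_1\in A_f)\ge(N+1)^{-2}.
\]
Shifting a Poisson$(\kappa)$ variable by $1$ or $2$ gives the likelihood ratio $j/\kappa$ or $j(j-1)/\kappa^2$ at the point $j$. The second moments of these ratios are $1+1/\kappa$ and $1+4/\kappa+2/\kappa^2$, both at most $e^{4/\kappa}$. So the likelihood ratio of $x+\xi_0$ with respect to $\xi_0$ has second moment at most $e^{4n/\kappa}\le e^{4\kappa}$. By the Cauchy--Schwarz inequality and $\kappa\ge1$,
\[
\Pb(\xi_0-\xi_1\in A_f)\ge(N+1)^{-4}e^{-4\kappa}\ge e^{-11\kappa}.
\]
Let $b=\lceil20\kappa\rceil$ and $\Omega=\Z^n\cap[-b,b]^n$. Then $\Pb(\xi_0-\xi_1\notin\Omega)\le2ne^{(e-1)\kappa-b}\le2e^{-17\kappa}$. Hence $\Pb(\xi_0-\xi_1\in A_f\cap\Omega)\ge e^{-12\kappa}$.

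\emph{There are few sets $A_f\cap\Omega$.}
On $\Omega$ we can write $f(y)=\sum_jc_j'\prod_lz_{jl}^{\,y_l+b}$ with complex parameters $c'_j,z_{jl}$. For fixed $y$, the quantity $|f(y)|^2-1$ is a polynomial of degree at most $D=4nb+2$ in $p=2N(n+1)$ real parameters. Any $m$ real polynomials of degree at most $D$ in $p\ge2$ variables have at most $(50Dm)^p$ sign patterns \cite[Theorem~6.2.1]{Matousek}. Take $m=(2b+1)^n$, and recall that $n\le\kappa^2$ and $N\le e^\kappa$. The number $\mathcal M$ of distinct sets $A_f\cap\Omega$ then satisfies $\log\mathcal M\le e^{C\kappa}$.

Now draw $\lceil e^{12\kappa}(1+\log\mathcal M)\rceil$ independent copies of $\xi_0-\xi_1$, and let $S$ consist of those that fall in $\Omega$. By a union bound, $S$ meets all the sets with positive probability.\qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\emph{Step 1: adaptive Gaussian measurements.}
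Suppose that, under hypothesis $\theta\in\{0,1\}$, a query $f$ from a real vector space is answered by $m_\theta(f)+\tau\langle Af,g\rangle$. Here $m_\theta$ is a linear functional, $A$ is a linear map into a Euclidean space, and $g$ is a standard normal vector that is drawn once. Suppose also that $m_1-m_0$ vanishes on every linear combination of the queries made that lies in the kernel of $A$.

By the Gram--Schmidt process, the $t$th query may be replaced by a combination $f_t$ of itself and its predecessors, without changing the information obtained. We can arrange that $Af_t$ is either zero or a unit vector orthogonal to the earlier ones. In the first case the answer is $m_0(f_t)=m_1(f_t)$. In the second case, given the past, it is normal with mean $m_\theta(f_t)$ and variance $\tau^2$. Let $\Pb_\theta$ be the law of the answers together with the internal randomness of the algorithm. The chain rule for relative entropy gives
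\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pb_0\,\|\,\Pb_1)=\frac1{2\tau^2}\sum_t\E_0\big[(m_1-m_0)(f_t)^2\big].
\end{equation}
If some test is correct with probability at least $0.66$ under each hypothesis, then Pinsker's inequality forces $\mathrm{KL}\ge0.2$.

\emph{Step 2: concealing the pair.}
Let $C_1$ be large, let $c_1$ be small in terms of $C_1$, and suppose that
\begin{equation}\label{eq:range}
C\le n\le d,\qquad C_1\sqrt n\le k\le c_1n,\qquad\eps\le\Gamma/8,
\end{equation}
with $\Gamma$ as in Lemma~\ref{lem:pair}. Put $\kappa=k/C_1\ge\sqrt n$. We choose $c_1$ so that the exponent $Ck^2/n$ in $\Gamma$ is at most $\kappa$. Then $\Gamma\ge ce^{-2\kappa}$. The constants in the rest of this step do not depend on $C_1$.

Assume for contradiction that $2N+1\le e^\kappa$. Let $S$ be the set of Lemma~\ref{lem:norming} for $\cE_{2N+1}$. Under hypothesis $\theta$, add to $\nu_\theta$ the random measure
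\[
\mu=\tau\sum_{y\in S}\big(10\sqrt{|S|}+g_y\big)\,\delta_y ,
\]
where the $g_y$ are independent standard normal variables. By Chebyshev's inequality, with probability at least $0.99$ all $|g_y|\le10\sqrt{|S|}$. On this event $\mu\ge0$ and $\int e^{2\|y\|_\infty}d\mu\le\tau e^{C\kappa}$. We may therefore fix $\tau\ge e^{-C\kappa}$ so that this integral is at most $c'\Gamma\le1$, where $c'$ is a small constant.

On the same event the new law belongs to $\cJ_d$, for large $B_0$. It arises by adding to $X$ an independent compound Poisson vector $Y'$ with $\E|e^{Y'_i}-1|\le e^{c'\Gamma}-1$. Since $|U(W)-U(W')|\le(1+\gamma/\alpha)\E|W-W'|$, we can choose $c'$ so that each $U(u\cdot R)$, and the put price, changes by at most $\Gamma/20$.

Success in any of the three tasks now identifies $\theta$. For (a) and (c), take $r=0$ and use Lemma~\ref{lem:pair}(ii)--(iii). For (b), take $(1+\gamma)r=(U_0+U_1)/2$. This is admissible because $U_\theta\le(1+\gamma)\E\overline W\le(1+\gamma)\sqrt B$. If $\theta=0$, every portfolio with $u_0\le\frac12$ is suboptimal by at least $\Gamma/4-\Gamma/10>\eps$. If $\theta=1$, the same holds for every portfolio with $u_0\ge\frac12$.

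Outside the good event we still answer by formula \eqref{eq:Psi}, and we stop after $N$ queries. The resulting test is correct with probability at least $0.99\cdot\frac23=0.66$.

Apart from known terms, a value of $\Psi$ consists of the integrals of the real and imaginary parts of $e^{i\eta\cdot y}-1$ against $\nu_\theta+\mu$. This is the setting of Step 1, with $Af=f|_S$ and at most $2N$ real queries. All linear combinations of these queries belong to $\cE_{2N+1}$. By Lemmas~\ref{lem:pair}(i) and~\ref{lem:norming}, they satisfy
\[
|(m_1-m_0)(f)|\le C2^{-k}(2N+1)^{3/2}\,\|Af\|_2 .
\]
In particular the kernel condition of Step 1 holds. Formula \eqref{eq:KL} gives $\mathrm{KL}\le4^{-k}e^{C\kappa}=4^{-C_1\kappa}e^{C\kappa}$. This is less than $0.2$ for large $C_1$, a contradiction. So \eqref{eq:range} implies $2N+1>e^{k/C_1}$.

\emph{Step 3: choice of $n$ and $k$.}
Let $\vartheta\le1/e$ and $c_2\le c_1$ be small constants, and put
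\[
n=\lfloor\vartheta n_*\rfloor,\qquad\ell=\log\frac1{n\eps^2},\qquad k=\big\lfloor c_2\min\{n,\sqrt{n\ell}\,\}\big\rfloor .
\]
Then $\ell\ge\log(1/\vartheta)$ and $\ell\ge s^2/n_*$. Fix $c_2$ so that the exponent $Ck^2/n$ in $\Gamma$ is at most $\ell/4$. Since $n^{-1/2}=\eps e^{\ell/2}$, we get $\Gamma\ge c\,\eps e^{\ell/4}$.

Next fix $\vartheta$ so small that $\Gamma\ge8\eps$ and $c_2\sqrt\ell\ge2C_1$. Finally choose $d_0$ and $\eps_0$ so that $n$ is large. Then \eqref{eq:range} holds. Because $\eps\ge e^{-d}$, we have $s\le2n_*$, and hence $k\ge cs$. Step 2 gives $N\ge e^{cs}$.

\emph{Step 4: the linear bound.}
Take $\nu=0$, $r=0$ and $a=1+\log(1+\gamma)$. Let $g$ be standard normal in $\R^d$. Under hypothesis $0$ the drift is $b=\tau g$. Under hypothesis $i\in\{1,\dots,d\}$, its $i$th coordinate is increased by $a$. Choose $\tau=c/\sqrt{\log d}$ so that $\|\tau g\|_\infty\le\frac14$ with probability at least $0.99$. On this event the laws belong to $\cJ_d$, for large $B_0$.

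Since $\E W\le U(W)\le(1+\gamma)\E W$, the value on this event is at most $(1+\gamma)e^{\sigma^2/2+1/4}$ under hypothesis $0$. It is at least $(1+\gamma)e^{\sigma^2/2+3/4}$ under hypothesis $i$. For $\eps\le\frac14$, task (a) therefore distinguishes hypothesis $0$ from each hypothesis $i$.

The queries amount to at most $2N$ linear measurements of $b$, which Step 1 turns into measurements along orthonormal vectors $f_t\in\R^d$. Averaging \eqref{eq:KL} over $i$ gives
\[
0.2\le\frac1d\sum_{i=1}^d\frac{a^2}{2\tau^2}\sum_t\E_0f_{t,i}^2\le\frac{a^2N}{\tau^2d}.
\]
Hence $N\ge cd/\log d$.\qed

\end{document}
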